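# The smoothness behind a range condition in ℓ¹-regularization: analyticity of potentials and obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Hofmann obtained convergence rates for the ℓ¹-regularization of nonlinear equations by assuming that each coefficient functional lies in the range of the adjoint derivative at the solution. We determine what this condition requires when a bounded Schrödinger potential in dimension $d\ge2$ is identified from boundary or fixed-frequency scattering data. If it holds for the mean value, or for a single complex Fourier coefficient, then the potential is real analytic. Conversely, an analytic potential satisfies it for all Fourier coefficients when complete boundary data are taken on a sufficiently small ball. Hölder stability of one such coefficient in the linearized problem, with exponent $1/2<\theta<1$ under an $L^1$ bound, already forces interior $C^s$ regularity for $s<(4\theta-2)/(1-\theta)$. The associated a priori bound fails beyond this exponent. Analyticity is also proved for star-shaped sound-soft obstacles of class $C^4$ whose mean radius or volume satisfies the range condition.

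**MSC2020 subject classification:** 47J06, 65J20, 35R30, 35B65

**Keywords:** Nonlinear ill-posed problems, ℓ¹-regularization, source conditions, stable functionals, Calderón problem, inverse scattering, analytic regularity.

## 1 Introduction

Convergence rates for regularization methods rest on conditions that tie the unknown solution to the forward operator. For nonlinear problems such conditions are hard to interpret, because the operator in them depends on the solution. Consider an ill-posed equation

$$G(z)=y,\qquad z\in\mathcal D(G)\subseteq Z,\quad y\in Y, \tag{1.1}$$

in Banach spaces, with data $y^\delta$ satisfying $\|y^\delta-y\|_Y\le\delta$. Given a bounded system $\{\psi_k\}\subset Z$, put $Lx=\sum_kx_k\psi_k$ for $x\in\ell^1$ and $F=G\circ L$. In *ℓ¹-regularization* the coefficient sequence $x^\dagger$ of the solution is approximated by minimizers of

$$\frac1p\|F(x)-y^\delta\|_Y^p+\alpha\|x\|_{\ell^1}. \tag{1.2}$$

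Building on [5, 13], Boţ and Hofmann [4] analyzed (1.2) for non-sparse $x^\dagger$ under the *range condition*

$$e_k=(F'(x^\dagger))^*f_k,\qquad f_k\in Y^*, \tag{1.3}$$

for all unit sequences $e_k$. Together with a nonlinearity condition involving an index function $\sigma$, it gives an error of order

$$\inf_{n\in\mathbb N}\Big(\sum_{k>n}|x_k^\dagger|+\sigma(\delta)\sum_{k\le n}\|f_k\|_{Y^*}\Big). \tag{1.4}$$

They regard (1.3) as an implicit expression of solution smoothness, and they evaluate (1.4) for polynomial and exponential decay of $x^\dagger$, imposed as a separate hypothesis.

For linear operators, (1.3) does not involve $x^\dagger$. It has been verified in examples such as the Radon transform [3]. For injective weak\*-to-weak continuous linear operators it can be dropped, at the price of non-explicit constants [11]. For nonlinear operators the question remains: *which solutions satisfy (1.3)?*

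This question matters beyond (1.2). Condition (1.3) says that the $k$-th coefficient is Lipschitz stable in the linearized problem. In statistical models it says that this coefficient has positive efficient Fisher information [24]. The standard examples occur at constant backgrounds. Calderón [8] recovered each Fourier coefficient from linearized boundary data, and the Born approximation gives all frequencies up to twice the wave number. One hopes that such *stable functionals* persist in inhomogeneous media. We refer to [1], to the linear analysis in [19], and to the recent work [20], which raises this issue and obtains stability of low modes for band-limited or analytic *differences* of potentials. At nonconstant backgrounds one also has logarithmic variational source conditions under Sobolev smoothness [15] and density of products of solutions [6, 25]. These results do not decide whether a given functional belongs to the range.

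We show that for the Schrödinger equation $\Delta u=qu$, with $q$ merely bounded, (1.3) for a single complex Fourier coefficient forces $q$ to be *real analytic*. Locally this is an equivalence. Approximate versions of (1.3) force finite smoothness with an explicit exponent, and the resulting a priori bound is optimal. For the Calderón problem on a cube in dimension $d\ge3$, the decay scale $\exp(-n^\gamma)$ of [4, Example 3.5] therefore splits at $\gamma=1/d$. In medium scattering, the Lipschitz stability of low frequencies is lost at every nonzero compactly supported contrast. A second argument gives analyticity for star-shaped sound-soft $C^4$ obstacles.

The proofs treat the range condition as an elliptic equation for the unknown itself. For the mean value it reads $\sum_j\lambda_ju_jv_j=1$ with solutions $u_j,v_j$. A finite relation $\sum_ju_j^2=1$ defines a harmonic map into a sphere, an observation familiar from extremal eigenvalue problems [23]. Related identities occur for Hill's equation [21]. Here the sums are infinite and indefinite, and in the quantitative theorem they hold only approximately, with unbounded coefficients. The regularity of non-scattering media [7] and of free boundaries [17] is similar in spirit. Among the tools, we borrow derivative estimates on nested balls from analytic regularity theory (cf. [22]), complex geometrical optics solutions [25], Hörmander's averaging construction of fundamental solutions [16, Section 7.3], and Angenent's parameter trick [2].

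Section 2 fixes the model and provides four lemmas. Section 3 contains the theorems, their proofs and four examples. Section 4 discusses what remains open.

## 2 Model assumptions and four technical lemmas

Points of $\mathbb R^d$ are denoted by $t$, and $\langle f,h\rangle=\int fh$. "Analytic" means real analytic, and functions that agree almost everywhere are identified.

**Assumption 2.1**

(a) $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and open, and $q\in L^\infty(\Omega)$. We write $S$ for the Hilbert space of complex solutions $u\in H^1(\Omega)$ of $\Delta u=qu$, $S_1$ for its unit ball, and
$$|h|_q=\sup\{|\langle h,uv\rangle|:\ u,v\in S_1\},\qquad h\in L^\infty(\Omega).$$

(b) The $\psi_k$ are real and bounded in $Z=L^\infty(\Omega)$. Their closed span contains the real functions in $C_c^\infty(\Omega)$, and they have a biorthogonal system $\phi_k\in L^1(\Omega)$. Moreover, $q=Lx^\dagger$.

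(c) We have $F'(x^\dagger)=G'(q)L$, where
$$\|G'(q)h\|_Y\le C|h|_q. \tag{2.1}$$
The data are called *complete* if the reverse inequality also holds, with some constant.

Items (b) and (c) only connect our results with (1.3). Statements that use (a) alone allow complex $q$.

**Remark 2.2** Let $\Omega$ be Lipschitz, let $0$ not be a Dirichlet eigenvalue, and let $G(q)\in\mathcal L(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega))$ be the Dirichlet-to-Neumann map. Then $G'(q)h$ is the bilinear form $(u|_{\partial\Omega},v|_{\partial\Omega})\mapsto\langle h,uv\rangle$, so the data are complete. Partial boundary data satisfy (2.1). So do far-field patterns at a fixed frequency in the maximum norm, since their derivative is a multiple of $\langle h,uv\rangle$ with total fields $u,v$.

**Definition 2.3 (stable functionals)** *Let $0<\theta\le1$ and $r\in\mathbb N_0$. A function $\phi\in L^1_{\rm loc}(\Omega)$ is $(\theta,r)$-stable at $q$, with constant $K$, if*

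$$|\langle\phi,h\rangle|\le K\,|h|_q^{\theta}\,\|h\|_{W^{r,1}}^{1-\theta}\qquad\text{for all }h\in C_c^\infty(\Omega;\mathbb C). \tag{2.2}$$

*For $\theta=1$ we call $\phi$ stable.*

This property passes to open subsets of $\Omega$, because solutions can be restricted. For $\theta<1$ we put $\beta=\theta/(1-\theta)$. The first lemma shows that (2.2) is then an approximate source condition of power type in the sense of [14]. By a *product sum of mass $M$* we mean a function

$$f=\sum_{j=1}^\infty\lambda_ju_jv_j,\qquad u_j,v_j\in S_1,\quad\lambda_j\ge0,\quad\sum_j\lambda_j\le M. \tag{2.3}$$

**Lemma 2.4 (representation by products)**

*(i) If $\phi$ is stable with constant $K$, then it is a product sum of mass $K$.*

*(ii) If (2.2) holds with $\theta<1$, then for every $R\ge1$ there is a product sum $\phi+e$ of mass $KR$ such that*

$$|\langle e,h\rangle|\le KR^{-\beta}\|h\|_{W^{r,1}}\qquad\text{for all }h\in C_c^\infty(\Omega). \tag{2.4}$$

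*(iii) Under Assumption 2.1, condition (1.3) for an index $k$ implies that $\phi_k$ is stable. For complete data the converse holds.*

**Proof.** For $h\in C_c^\infty(\Omega)$ the form $b_h(u,v)=\langle h,uv\rangle$ on $S\times S$ has norm $|h|_q$. It is compact by Rellich's theorem. In case (ii),
$$|\langle\phi,h\rangle|\le KR\|b_h\|+KR^{-\beta}\|h\|_{W^{r,1}}.$$
Apply the Hahn–Banach theorem to the subspace of pairs $(b_h,h)$. This gives $\langle\phi,h\rangle=\ell_1(b_h)+\ell_2(h)$, where $\ell_1$ has norm at most $KR$ on the compact forms and $\ell_2$ has norm at most $KR^{-\beta}$ on $W^{r,1}$. The dual of the compact operators is the trace class. Hence the singular value decomposition yields $\ell_1(b)=\sum_j\lambda_jb(u_j,v_j)$ with $u_j,v_j\in S_1$ and $\sum_j\lambda_j\le KR$. This proves (ii). The same argument without $\ell_2$ proves (i).

Again by Hahn–Banach, (1.3) is equivalent to $|x_k|\le C\|F'(x^\dagger)x\|_Y$ for all $x\in\ell^1$. By (b) and (c) this implies $|\langle\phi_k,h\rangle|\le C|h|_q$ for real test functions. Since $q$ is real, $|\bar h|_q=|h|_q$, so complex test functions can be split into real and imaginary parts. Conversely, if $\phi_k$ is stable, (i) extends the estimate to all $h\in L^\infty(\Omega)$. Completeness then gives (1.3). □

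We use the interior $L^p$ and Schauder estimates [12, Chapters 6 and 9] in the following form. The set $S_1$ is bounded in $W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$, hence in $C^{s+2}_{\rm loc}(\Omega)$ for $-1<s<0$. If $s>0$ is not an integer and $q\in C^s_{\rm loc}(\Omega)$, then $S_1$ is bounded in $C^{s+2}_{\rm loc}(\Omega)$.

**Lemma 2.5 (two identities)** *Every product sum (2.3) satisfies, in the sense of distributions,*

$$\tfrac12\Delta f=qf+\sum_j\lambda_j\nabla u_j\cdot\nabla v_j, \tag{2.5}$$

$$\tfrac12\Delta^2f=\Delta(qf)+\operatorname{div}(q\nabla f)+T,\qquad T=2\sum_j\lambda_j\big(\nabla^2u_j:\nabla^2v_j-\Delta u_j\,\Delta v_j\big). \tag{2.6}$$

**Proof.** The series (2.3) converges in $W^{2,p}_{\rm loc}$, and (2.5) is the product rule. Bochner's formula can be written as
$$\Delta(\nabla u\cdot\nabla v)=\operatorname{div}(\Delta u\,\nabla v+\Delta v\,\nabla u)+2\nabla^2u:\nabla^2v-2\Delta u\,\Delta v.$$
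In this form it extends to $u,v\in H^2_{\rm loc}$ by approximation. For $u,v\in S$ the vector field on the right is $q\nabla(uv)$. Applying $\Delta$ to (2.5) now gives (2.6). □

Let $\mathcal T_N$ be the set of smooth functions with compact support in the unit ball that annihilate all polynomials of degree at most $N$. Write $k_{t,\varepsilon}=\varepsilon^{-d}k((\cdot-t)/\varepsilon)$. Fix a smooth radial $\eta$, compactly supported in the unit ball, with $\langle\eta,P\rangle=P(0)$ for all polynomials $P$ of degree at most $N+2$. The next lemma is a version of the standard description of Hölder spaces by local means.

**Lemma 2.6 (local means)** *Let $f\in L^\infty_{\rm loc}(\Omega)$ and $\tau>0$. Suppose that for every $k\in\mathcal T_N$ and every compact $E\subset\Omega$,*
$$|\langle f,(\Delta k)_{t,\varepsilon}\rangle|\le C_{k,E}\,\varepsilon^\tau\qquad\text{for }t\in E,\quad0<\varepsilon\le\min\{1,\tfrac13\operatorname{dist}(E,\partial\Omega)\}.$$
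*Then $f\in C^s_{\rm loc}(\Omega)$ for $0<s<\tau$, with bounds determined by these constants and the local bounds of $f$.*

**Proof.** The function $2^d\eta(2\,\cdot)-\eta$ is radial and has integral zero. Its Newton potential $k$ is therefore compactly supported in the unit ball. Every polynomial of degree at most $N$ is the Laplacian of one of degree at most $N+2$, so $k$ and all its derivatives belong to $\mathcal T_N$. Consequently
$$g_j(t)=\langle f,\eta_{t,2^{-j-1}}-\eta_{t,2^{-j}}\rangle=\langle f,(\Delta k)_{t,2^{-j}}\rangle$$
satisfies $|\partial^\alpha g_j|\le C2^{j(|\alpha|-\tau)}$ locally. Interpolation gives $\|g_j\|_{C^s}\le C2^{j(s-\tau)}$. Thus $f=\langle f,\eta_{\cdot,2^{-J}}\rangle+\sum_{j\ge J}g_j$ converges locally in $C^s$. □

The converse direction needs an algebra of analytic functions. Let $B=B(0,\varrho)\supset\overline\Omega$ and $A=2\varrho$. On $\mathbb C^d$ the dot denotes the bilinear product and $|\cdot|$ the Hermitian norm. Let $\mathcal K$ be the closed absolutely convex hull in $C(\overline B)$ of the functions
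$$E_\xi(t)=\exp(\xi\cdot t-A|\xi|),\qquad\xi\in\mathbb C^d.$$
These depend continuously on $\xi$ and tend to zero as $|\xi|\to\infty$, so $\mathcal K$ is compact. The triangle inequality gives $\mathcal K\cdot\mathcal K\subset\mathcal K$. We denote by $\mathcal A$ the normed algebra with unit ball $\mathcal K$.

This algebra contains all Fourier series $\sum c_\nu e^{i\nu\cdot t}$ with $\sum|c_\nu|e^{A|\nu|}<\infty$. Since $t_j$ is the mean of $\bar ze^{zt_j}$ over $|z|=1$, we also have

$$\Big\|\sum_\alpha c_\alpha t^\alpha\Big\|_{\mathcal A}\le\sum_\alpha|c_\alpha|e^{A|\alpha|}. \tag{2.7}$$

In particular $\mathcal A$ contains all entire functions.

**Lemma 2.7 (solvability in $\mathcal A$)** *For $\zeta\in\mathbb C^d$ and $f\in\mathcal A$ there is $w\in\mathcal A$ with $(\Delta+2\zeta\cdot\nabla)w=f$ in $B$ and $\|w\|_{\mathcal A}\le C\|f\|_{\mathcal A}/m$. Here $C=C(\varrho)$, $m=1$ for $d=2$, and $m=\max\{1,|\zeta|/2\}$ for $d\ge3$.*

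**Proof.** By convexity and compactness of $\mathcal K$ it suffices to treat $f=E_\xi$. Put $P(\xi)=\xi\cdot\xi+2\zeta\cdot\xi$. We choose $\omega\in\mathbb C^d$ such that $|\xi+z\omega|\le|\xi|+1$ for $|z|\le1$ and such that $p(z)=P(\xi+z\omega)$ has a coefficient of modulus at least $m$.

- If $m=1$, any real unit vector will do.
- If $m>1$ and $|\xi|\le|\zeta|/2$, take $\omega=\overline{(\xi+\zeta)}/|\xi+\zeta|$. The linear coefficient is $2|\xi+\zeta|\ge|\zeta|$.
- If $m>1$ and $|\xi|>|\zeta|/2$, take $\omega=|\xi|^{1/2}n$ with a real unit vector $n$ orthogonal to $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. The leading coefficient is $|\xi|$, and $|\xi+z\omega|^2\le|\xi|^2+|\xi|$.

On polynomials of degree at most two, $\max_{0\le\tau\le1}\min_{|z|=\tau}|p(z)|$ is continuous and homogeneous in $p$, and positive for $p\ne0$. Hence $|p|\ge cm$ on some circle $|z|=\tau\le1$, with an absolute constant $c>0$. The mean of
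$$p(z)^{-1}\exp\big((\xi+z\omega)\cdot t-A|\xi|\big)$$
over this circle solves the equation and has norm at most $e^A/(cm)$. □

## 3 Smoothness results and examples

We begin with the main result.

**Theorem 3.1** *Under Assumption 2.1 (a) the following assertions hold.*

*(i) Let $\phi\in C^\infty(\Omega)$ have no zeros and be $(\theta,r)$-stable at $q$, where $\theta<1$ and*

$$s_*:=\frac{2\theta}{1-\theta}-2-r>0. \tag{3.1}$$

*Then $q\in C^s_{\rm loc}(\Omega)$ for all $0<s<s_*$. On every ball $U\Subset\Omega$, the norm $\|q\|_{C^s(\overline U)}$ is bounded in terms of $\Omega,U,\phi,\theta,r,s,K$ and a bound for $\|q\|_{L^\infty}$.*

*(ii) If some analytic function without zeros in $\Omega$ is stable at $q$, then $q$ is analytic in $\Omega$.*

*(iii) If $q$ is analytic in $\Omega$, then so is every function that is stable at $q$.*

**Proof.** (i) Fix an integer $N>s_*+3$. Let $s\in(-1,s_*)$ be a non-integer. If $s>0$, suppose that $q\in C^s_{\rm loc}$ is already known. We improve the exponent $s$.

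For $R\ge1$ take the product sum $\phi+e$ from Lemma 2.4 (ii). Identity (2.6) becomes

$$\Delta(q\phi)=\tfrac12\Delta^2\phi-\operatorname{div}(q\nabla\phi)+\tfrac12\Delta^2e-\Delta(qe)-\operatorname{div}(q\nabla e)-T. \tag{3.2}$$

We test it with $\varepsilon^2k_{t,\varepsilon}$, where $k,t,\varepsilon$ are as in Lemma 2.6. All constants below are independent of $R,t,\varepsilon$.

The first two terms on the right contribute $O(\varepsilon^{s+1})$. For $s<0$ this follows from boundedness, and for $s>0$ from Taylor's formula and the vanishing moments. By (2.4) the third term contributes $O(R^{-\beta}\varepsilon^{-r-2})$.

The local $C^{s+2}$ norms of $e$ are $O(R)$. Therefore $e$ and $\varepsilon\nabla e$ differ by $O(R\varepsilon^{s+2})$ from their mollifications with $\eta$ at scale $\varepsilon$. The mollifications are controlled by (2.4). Thus
$$|e|+\varepsilon|\nabla e|\le C\big(R^{-\beta}\varepsilon^{-r}+R\varepsilon^{s+2}\big)\qquad\text{on }B(t,\varepsilon).$$
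Since $q$ is bounded, the same quantity bounds the contributions of the fourth and fifth terms.

Finally, $T$ is locally $O(R)$ in $L^{d/|s|}$ if $s<0$, and in $C^s$ if $s>0$. Its contribution is $O(R\varepsilon^{s+2})$, by Hölder's inequality in the first case and by the vanishing moments in the second. Altogether,
$$|\langle q\phi,(\Delta k)_{t,\varepsilon}\rangle|\le C\big(\varepsilon^{s+1}+R^{-\beta}\varepsilon^{-r-2}+R\varepsilon^{s+2}\big).$$

The left side does not depend on $R$. With $R=\varepsilon^{-(1-\theta)(s+r+4)}$, each of the last two terms equals $\varepsilon^{\theta s+(1-\theta)s_*}$. Lemma 2.6 and division by $\phi$ give $q\in C^{s'}_{\rm loc}$ whenever
$$0<s'<\tau(s):=\min\{s+1,\ \theta s+(1-\theta)s_*\}.$$
The function $\tau$ is continuous, and $\tau(s)>s$ for $s<s_*$. Starting with a negative $s$ close to zero, we therefore reach any exponent below $s_*$ in finitely many steps. At each step the constants depend only on the stated quantities.

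(ii) Let $\phi$ be the stable function. On a relatively compact subdomain we also have $|\langle\phi,h\rangle|\le C\|h\|_{L^1}$, so $\phi$ is $(\theta,0)$-stable there for every $\theta<1$. By (i), $q$ is smooth. Lemma 2.4 (i) and (2.5) give

$$q=g-w\sum_j\lambda_j\nabla u_j\cdot\nabla v_j,\qquad g=\frac{\Delta\phi}{2\phi},\quad w=\frac1\phi,\quad\sum_j\lambda_j\le K. \tag{3.3}$$

Take a ball compactly contained in $\Omega$ and rescale it to the unit ball, keeping the notation. The rescaled family $S_1$ is bounded in every $C^n$ on the closed ball. Put
$$[f]_n=\sup_{|t|<1}\max_{|\alpha|=n}\frac{(1-|t|)^n|\partial^\alpha f(t)|}{n!},\qquad a_n=\sup_{u\in S_1}\max_i\,[\partial_iu]_n<\infty.$$
Leibniz' rule gives $[f_1f_2]_n\le\sum_{l=0}^n[f_1]_l[f_2]_{n-l}$.

We apply the interior gradient estimate [12, Theorem 3.9],
$$|\nabla f(t)|\le C\Big(\varepsilon^{-1}\sup_{B(t,\varepsilon)}|f|+\varepsilon\sup_{B(t,\varepsilon)}|\Delta f|\Big),$$
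to $f=\partial^\alpha u$ with $|\alpha|=n\ge1$ and $\varepsilon=(1-|t|)/(n+1)$. Since $(1+1/n)^n\le3$, we obtain

$$a_n\le C_0\Big(a_{n-1}+\frac1{n+1}\sup_{u\in S_1}[qu]_n\Big),\qquad C_0=C_0(d). \tag{3.4}$$

Let $m_n=H^n/(n+1)^2$. Then $\sum_{l=0}^nm_lm_{n-l}\le16m_n$ and $m_{n-1}\le4m_n/H$. Choose $M\ge1$ and $H_0\ge4$ such that $a_0\le M$, $[u]_0\le M$ on $S_1$, and $[g]_n,[w]_n\le Mm_n$ for all $n$ and all $H\ge H_0$.

Suppose that $a_l\le Mm_l$ for $l<n$. Then $[u]_l\le a_{l-1}\le Mm_l$ for $1\le l\le n$. From (3.3) we get $[q]_l\le Cm_l$ for $l<n$ and $[q]_n\le C(m_n+a_n)$, because $a_n$ occurs only together with factors of order zero. Hence $[qu]_n\le C_1(m_n+a_n)$, where $C_1$ depends on $d,K,M$ but not on $H$ or $n$. Now (3.4) reads
$$a_n\le\frac{4C_0}{H}Mm_n+\frac{C_0C_1}{n+1}(m_n+a_n).$$

First choose $n_0\ge4C_0C_1$. Then choose $H\ge\max\{H_0,8C_0\}$ so large that $a_n\le Mm_n$ for $n\le n_0$. For $n>n_0$ the last inequality gives $\frac34a_n\le(\frac M2+\frac14)m_n$, so $a_n\le Mm_n$. By induction this holds for all $n$. Thus $[q]_n\le CH^n$, and $q$ is analytic in the ball.

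(iii) The same induction with $g=q$ and $w=0$ gives $[u]_n\le Mm_n$ uniformly on $S_1$. Every product sum $f$ then satisfies $[f]_n\le CH^n$, and Lemma 2.4 (i) finishes the proof. □

Analyticity is also sufficient, provided it extends far enough in relation to the size of $\Omega$.

**Theorem 3.2** *Let $q\in\mathcal A$. If $d=2$, assume also that $\|q\|_{\mathcal A}\le c$ for a sufficiently small $c=c(\varrho)>0$. Then every $\phi\in\mathcal A$ is stable at $q$ in $\Omega$, with constant at most $C\|\phi\|_{\mathcal A}$, where $C$ does not depend on $\phi$.*

**Proof.** Let $\zeta\cdot\zeta=0$. If $d\ge3$, assume $|\zeta|\ge\tau_0$, with $\tau_0$ large in terms of $\varrho$ and $\|q\|_{\mathcal A}$. Starting from $w_0=1$, Lemma 2.7 provides $w_n\in6^{-n}\mathcal K$ with $(\Delta+2\zeta\cdot\nabla)w_{n+1}=qw_n$. Then
$$u_\zeta=e^{\zeta\cdot t}(1+w_\zeta),\qquad w_\zeta=\sum_{n\ge1}w_n\in\tfrac15\mathcal K,$$
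solves $\Delta u=qu$ in $B$. Interior estimates give $\|u_\zeta\|_{H^1(\Omega)}\le Ce^{\varrho|\zeta|}$.

For $\xi\in\mathbb C^d\setminus\{0\}$, let $J$ be the rotation by $\pi/2$ in a real plane containing $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$, extended complex linearly. If $d=2$, put $\zeta_\pm=(\xi\pm iJ\xi)/2$. If $d\ge3$, take a real unit normal $n$ to the plane and put
$$\zeta_\pm=\frac\xi2\pm(aJ\xi+bn),\qquad a=\frac{\tau_0}{|\xi|},\qquad b^2=-\Big(a^2+\frac14\Big)\,\xi\cdot\xi.$$
In the latter case $|\zeta_\pm|^2=\tau_0^2+|\xi|^2/4+|b|^2$ lies between $\tau_0^2$ and $2\tau_0^2+|\xi|^2/2$. In both cases
$$\zeta_\pm\cdot\zeta_\pm=0,\qquad\zeta_++\zeta_-=\xi,\qquad|\zeta_+|+|\zeta_-|\le2|\xi|+C.$$

We now write
$$E_\xi=e^{-A|\xi|}u_{\zeta_+}u_{\zeta_-}-E_\xi\,(w_{\zeta_+}+w_{\zeta_-}+w_{\zeta_+}w_{\zeta_-}).$$
Since $A=2\varrho$, the first term is stable with a constant $M$ independent of $\xi$. The second belongs to $\frac12\mathcal K$.

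Let $\Sigma$ be the set of functions in $C(\overline B)$ that are stable in $\Omega$ with constant $M$. It is closed and absolutely convex. So is $\Sigma+\frac12\mathcal K$, because $\mathcal K$ is compact. Hence $\mathcal K\subset\Sigma+\frac12\mathcal K$, and iteration yields $\mathcal K\subset2\Sigma$. □

**Corollary 3.3** *Under Assumption 2.1 (a), the following are equivalent for $t_0\in\Omega$.*

*(i) The potential $q$ is analytic near $t_0$.*

*(ii) In every sufficiently small ball about $t_0$, all entire functions are stable at $q$.*

*(iii) In some ball about $t_0$, the constant $1$ is stable at $q$.*

**Proof.** Assume (i). Rescaling $B(t_0,\varepsilon)$ to the unit ball replaces $q$ by $\varepsilon^2q(t_0+\varepsilon t)$. By (2.7), with $\varrho=2$, the norm of this function in $\mathcal A$ tends to zero with $\varepsilon$. Theorem 3.2 gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.1 (ii). □

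The same phenomenon occurs when the unknown is a shape. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, and fix $\kappa>0$ and $0<\alpha<1$. A positive $\rho\in C^{2,\alpha}(\mathbb S)$ defines an obstacle with boundary $\Gamma_\rho=\{\rho(\omega)\omega:\omega\in\mathbb S\}$ and outer normal $\nu$. For $a\in\mathbb S$, the total field $u_\rho(\cdot,a)$ solves $\Delta u+\kappa^2u=0$ outside the obstacle, vanishes on $\Gamma_\rho$, and differs from $e^{i\kappa a\cdot t}$ by a radiating solution. Let $G(\rho)\in Y=C(\mathbb S\times\mathbb S)$ be the far-field pattern, and put
$$p_\rho(\omega,a)=\partial_\nu u_\rho(\rho(\omega)\omega,a).$$

The domain derivative $u'$ in direction $h$ is the radiating solution with boundary values $-h\,(\omega\cdot\nu)\,p_\rho$, and $G'(\rho)h$ is its far field ([18], [9, Chapter 5]). Green's formula turns this into

$$(G'(\rho)h)(-a',a)=c_{d,\kappa}\int_{\mathbb S}h\,\rho^{d-1}\,p_\rho(\cdot,a)\,p_\rho(\cdot,a')\,d\omega,\qquad c_{d,\kappa}\neq0. \tag{3.5}$$

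**Theorem 3.4** *Let $\rho\in C^4(\mathbb S)$ be positive. Let $\Phi$ be real-valued, analytic and without zeros near $\Gamma_\rho$, and put $\phi(\omega)=\Phi(\rho(\omega)\omega)$. If*
$$\Big|\int_{\mathbb S}\phi h\,d\omega\Big|\le K\|G'(\rho)h\|_Y\qquad\text{for all real }h\in C^\infty(\mathbb S),$$
*then $\rho$ is analytic.*

The choices $\Phi=1$ and $\Phi=|t|^{d-1}$ correspond to the mean radius and the volume.

**Proof.** *Step 1: an equation for the rotated obstacles.* By Hahn–Banach and (3.5), there is a complex measure $\mu$ on $\mathbb S\times\mathbb S$ such that $\Psi(I,\rho)=0$, where
$$\Psi(Q,\sigma)(\omega)=\sigma(\omega)^{d-1}\operatorname{Re}\int p_\sigma(\omega,Q^{-1}a)\,p_\sigma(\omega,Q^{-1}a')\,d\mu(a,a')-\Phi(\sigma(\omega)Q\omega).$$
Here $Q\in SO(d)$ is near $I$, and $\sigma$ is near $\rho$ in $C^{2,\alpha}(\mathbb S)$. Rotation invariance gives $p_{\rho\circ Q}(\omega,Q^{-1}a)=p_\rho(Q\omega,a)$. Therefore

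$$\Psi(Q,\rho\circ Q)=0. \tag{3.6}$$

The map $\Psi$ is analytic with values in $C^{1,\alpha}(\mathbb S)$. This is the usual analytic dependence on the shape (cf. [10]), which can be seen as follows. Pull the scattering problem back by
$$t\mapsto t+\chi(t)\,(\sigma-\rho)(t/|t|)\,t/|t|,$$
where $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equals $1$ near $\Gamma_\rho$. Impose the radiation condition through the exterior Dirichlet-to-Neumann map of a large sphere. The resulting boundary value operator on $C^{2,\alpha}$ depends analytically on $\sigma$. It is invertible at $\sigma=\rho$ by Schauder theory and unique solvability of the scattering problem. The right-hand side is analytic in $a$. Hence $(\sigma,a)\mapsto p_\sigma(\cdot,a)\in C^{1,\alpha}$ is analytic, and compactness of $\mathbb S$ allows integration against $\mu$.

*Step 2: the operator $D=\partial_\sigma\Psi(I,\rho):C^{2,\alpha}\to C^{1,\alpha}$ is Fredholm.* We identify functions on $\mathbb S$ and on $\Gamma_\rho$. Write $u=u_\rho(\cdot,a)$, $p=p_\rho(\cdot,a)$ and $g=(\omega\cdot\nu)h$. Since $\rho\in C^4$, the field $u$ is $C^{3,\alpha}$ up to the boundary. The variation of $\nu$ is tangential, whereas $\nabla u$ is normal. So the derivative of $p$ in direction $h$ is
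$$\dot p=\partial_\nu u'+h\,\nu\cdot(\nabla^2u)\omega.$$

Let $Eg$ be the decaying exterior solution of $(\Delta-1)Eg=0$ with boundary values $g$. Then $\mathcal Ng=\partial_\nu Eg$ is an isomorphism from $C^{2,\alpha}$ onto $C^{1,\alpha}$ that preserves real functions. Extend $p$ to a compactly supported $C^{2,\alpha}$ function $\tilde p$. The function $v=u'+\tilde p\,Eg$ is radiating, vanishes on $\Gamma_\rho$, and satisfies
$$(\Delta+\kappa^2)v=2\nabla\tilde p\cdot\nabla Eg+\big(\Delta\tilde p+(1+\kappa^2)\tilde p\big)Eg.$$
The right side has fixed compact support and contains at most one derivative of $Eg$. It therefore defines a compact map from $h\in C^{2,\alpha}$ into $C^{0,\alpha}$. By the Schauder estimate, $h\mapsto\partial_\nu v\in C^{1,\alpha}$ is compact.

Since $\partial_\nu u'=\partial_\nu v-p\,\mathcal Ng-g\,\partial_\nu\tilde p$, we obtain $\dot p=-p\,\mathcal Ng+K_ah$ with $K_a$ compact. By Step 1, $K_a$ is norm continuous in $a$. Using $\Psi(I,\rho)=0$, we conclude that
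$$Dh=-2\phi\,\mathcal N\big((\omega\cdot\nu)h\big)+(\text{compact operator})\,h.$$
Neither $\phi$ nor $\omega\cdot\nu$ has zeros, so $D$ is Fredholm.

*Step 3: analytic dependence on the rotation.* Choose polynomials $P_1,\dots,P_m$ such that $\ell(h)=(\int_{\mathbb S}P_ih)_{i\le m}$ maps $\ker D$ isomorphically onto $\mathbb R^m$. Let $\Pi$ be a bounded projection onto the range of $D$. A change of variables shows that $\ell(\rho\circ Q)$ is a polynomial in the entries of $Q$. Thus the system
$$\Pi\Psi(Q,\sigma)=0,\qquad\ell(\sigma)=\ell(\rho\circ Q)$$
is analytic, and its derivative in $\sigma$ at $(I,\rho)$ is invertible. By the implicit function theorem it has a locally unique solution $\sigma(Q)$, which is analytic in $Q$.

The map $Q\mapsto\rho\circ Q$ is continuous in $C^{2,\alpha}$ and solves the system by (3.6). Hence $Q\mapsto\rho(Q\omega)$ is analytic near $I$ for each $\omega$. Since $Q\mapsto Q\omega$ is an analytic submersion, $\rho$ is analytic. □

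**Remark 3.5** Let $d=2$ and $\rho=Lx^\dagger$, where the $\psi_k$ are the trigonometric functions normalized in $C^4$. By Theorem 3.4, condition (1.3) for the constant mode alone forces exponential decay of $x^\dagger$. The hypothesis can be met. For a disc centred at the origin, separation of variables gives $p_\rho=\sum_nc_ne^{in(\omega-a)}$ in angular variables, with all $c_n\ne0$. Then (3.5) yields (1.3) for every $k$.

We return to potentials. The first example shows that the exponent (3.1) is the correct one for the a priori bound.

**Example 3.6 (optimality of the exponent)** Let $\phi=1$ and $s_*>0$. For $\lambda\ge2$, use Jacobi's elliptic functions with parameter $m=\lambda^{-2-s_*}$ and consider the Lamé potential
$$q(t)=\lambda^2m\,\big(2\operatorname{sn}^2(\lambda t_1)-1\big),\qquad\|q\|_{L^\infty}\le1.$$
All constants below are independent of $\lambda$, and we normalize $\|h\|_{W^{r,1}}=1$.

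The function $\operatorname{dn}(\lambda t_1)$ solves $\Delta u=qu$ and is bounded in $H^1(\Omega)$. Its square $p_0=1-m\operatorname{sn}^2(\lambda t_1)$ has a period of order $1/\lambda$ and a mean $c\in[3/4,1]$. The difference $p_0-c$ has an $r$-fold periodic primitive of size $O(m\lambda^{-r})=O(\lambda^{-2\beta})$. Integration by parts gives
$$|\langle1,h\rangle|\le C\big(|h|_q+\lambda^{-2\beta}\big).$$

Next, products of solutions of $w''=Vw$ span the solution space of $p'''=4Vp'+2V'p$. The function $p_0$ solves this equation with $V=q$. Since $q'=-2\lambda^2p_0'$, the function $p_1=p_0+\lambda^{-2}$ solves it with $V=q+1$. The values of $p_1,p_1',p_1''$ at $0$ are bounded. So $p_1$ is a quadratic form with bounded coefficients in the fundamental solutions $w_1,w_2$ of $w''=(q+1)w$, normalized at $0$. The functions $w_j(t_1)e^{\pm it_2}$ are bounded in $S$. Hence $1=\lambda^2(p_1-p_0)$ is a product sum of mass $C\lambda^2$.

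Combining these bounds with the trivial one gives
$$|\langle1,h\rangle|\le C\min\{1,\ |h|_q+\lambda^{-2\beta},\ \lambda^2|h|_q\}\le C'|h|_q^\theta,$$
because $(\lambda^{-2\beta})^{1-\theta}(\lambda^2|h|_q)^\theta=|h|_q^\theta$. Thus (2.2) holds uniformly in $\lambda$. On the other hand, $q$ alternates between $\pm\lambda^{-s_*}$ at equally spaced points whose distance is of order $1/\lambda$. Finite differences give $\|q\|_{C^s(\overline U)}\ge c\lambda^{s-s_*}$ for large $\lambda$. The bound in Theorem 3.1 (i) therefore fails for every $s>s_*$. □

**Example 3.7 (a threshold for the decay of the solution components)** Let $d\ge3$ and $\Omega=(-\pi,\pi)^d$, with the complete data of Remark 2.2. Let $\{\psi_k\}$ be the real trigonometric system ordered by increasing length of the frequency, which is then of order $k^{1/d}$. As in [4, Example 3.5], consider

$$\sum_{k>n}|x_k^\dagger|\le K_1\exp(-n^\gamma). \tag{3.7}$$

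If $\gamma>1/d$, then $Lx^\dagger\in\mathcal A$. By Theorem 3.2 and Lemma 2.4, every admissible solution satisfying (3.7) satisfies (1.3) for all $k$, with $\|f_k\|_{Y^*}\le C\exp(Ck^{1/d})$.

If $\gamma<1/d$, choose $\gamma d<\tau<1$ and put $q=c\sum_{n\ge1}\exp(-n^\tau)\cos(nt_1)$. For small $c>0$ this potential is admissible and satisfies (3.7). It is not analytic at $t_1=0$, since $|\partial_1^{2j}q(0)|\ge c\,C^{-j}(2j)^{2j/\tau}$. Hence (1.3) fails for the constant mode. The same potential satisfies every polynomial decay bound, with a suitable constant. □

**Example 3.8 (low frequencies in medium scattering)** Let $\Omega$ be a ball and $q=-\kappa^2(1+m)$, where the contrast $m$ is bounded, real and compactly supported in $\Omega$. Let $G$ give the far-field pattern in the maximum norm, and fix $\xi\in\mathbb R^d$ with $|\xi|\le2\kappa$. Then an estimate

$$|\hat h(\xi)|\le K\|G'(q)h\|_Y\qquad\text{for all }h\in C_c^\infty(\Omega) \tag{3.8}$$

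holds *if and only if $m=0$*. For $m=0$ it is the Born formula. Conversely, (3.8) makes $e^{-i\xi\cdot t}$ stable. Then $m$ is analytic and compactly supported, hence zero.

For $m\ne0$ this also rules out a Lipschitz estimate for the nonlinear map that holds, with one constant, for all $h\in C_c^\infty(\Omega)$ and all perturbations $\varepsilon h$ with $\varepsilon$ small depending on $h$. Differentiating such an estimate would give (3.8). If $m$ has no continuous representative, Theorem 3.1 (i) excludes $(\theta,0)$-stability for every $\theta>1/2$. □

**Example 3.9 (other bases)** On a cube, take the Haar basis or a periodized Daubechies basis, normalized in $L^\infty$. One of the $\phi_k$ is constant, and others are nonzero but vanish on open sets. If (1.3) held for all $k$, then Theorem 3.1 (ii) would make $q$ analytic, and (iii) would make every $\phi_k$ analytic. This is impossible. So for these bases *no* solution satisfies (1.3) for all $k$, whatever data obeying (2.1) are used.

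For an arbitrary basis, stability is still exceptional. Fix $\phi\ne0$ and a non-integer $s>0$. If $\phi$ is stable at some $q\in C^s(\overline\Omega)$, it is continuous and has no zeros on some closed ball $\overline U\subset\Omega$. By (2.5), every such $q$ satisfies $q-\Delta\phi/(2\phi)\in C^{s+1}(\overline U)$. These potentials lie in a translate of a meagre subspace of $C^s(\overline\Omega)$. □

## 4 Conclusions

For Schrödinger potentials and Fourier coefficients, the smoothness expressed by (1.3) is, locally, exactly real analyticity. The range condition and the decay of $x^\dagger$, which enter (1.4) as separate hypotheses, are thus closely linked in these nonlinear problems. Failure of (1.3) does not exclude convergence rates by other arguments, and we have not examined the nonlinearity condition of [4].

Three questions remain. On a fixed domain there is a gap between analyticity, which is necessary, and the hypothesis of Theorem 3.2. For $\theta<1$ we have a necessary condition with an optimal a priori bound, but no characterization. Finally, leading-order coefficients behave differently. For $\operatorname{div}(\gamma\nabla u)=0$ the relevant products are $\nabla u\cdot\nabla v$, and every layered conductivity $\gamma(t_1)$ admits the solution $u=t_2$ with $|\nabla u|^2=1$. A single range condition therefore need not imply any regularity of $\gamma$. It would be interesting to know what the full family (1.3) implies.
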